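# A Mixing Approach to Convex Regression: At Smooth Functions, Least Squares Loses the Minimax Rate in Dimension Seven

Claude

*Autonomous unpublished manuscript*

## Abstract

The least squares estimator (LSE) of a bounded convex function on $[0,1]^d$ misses the minimax rate $n^{-4/(d+4)}$ when $d\ge5$. The known examples are piecewise affine and change with $n$, and the rate at a fixed smooth function such as $|x|^2$ has remained open. We approach this question by treating the LSE as a minimum norm point and comparing it with mixtures of answers of a linear optimization oracle. At every strongly convex $C^4$ function, the risk is $O(n^{-4/(d+4)})$ for $d=5,6$, and is of exact order $n^{-5/(2d)}$ for $d\ge7$. Thus the minimax rate is lost in dimension seven rather than five, because of a boundary layer of width $n^{-1/(2d)}$. The same technique gives the optimal pointwise rate $n^{-2/(d+4)}$ for $d\le3$.

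## 1 Introduction

**Table 1.** Squared $L^2$ risk for bounded convex regression on the cube, $d\ge5$.

| Work | Estimator | Regression function | Risk |
|---|---|---|---|
| Han & Wellner (2016) | minimax | worst case | $\Theta(n^{-4/(d+4)})$ |
| Han & Wellner (2016) | LSE | any | $O(n^{-2/d})$ |
| Kur et al. (2024) | LSE | piecewise affine, depends on $n$ | $n^{-2/d}$ up to logarithms |
| This paper, $d=5,6$ | LSE | smooth, strongly convex | $O(n^{-4/(d+4)})$ |
| This paper, $d\ge7$ | LSE | smooth, strongly convex | $\Theta(n^{-5/(2d)})$ |

Cost functions in economics and value functions in stochastic control are often known to be convex. Least squares is the standard way to fit them from data, since it needs no bandwidth. It is consistent in every dimension (Seijo & Sen, 2011; Lim & Glynn, 2012). For bounded functions on a cube it attains the minimax rate when $d\le3$, and up to a logarithm when $d=4$ (Han & Wellner, 2016).

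For $d\ge5$, the entropy method of Birgé & Massart (1993) gives only $n^{-2/d}$. Kur, Gao, Guntuboyina & Sen (2024) proved that this is the true worst case, up to logarithms. Their lower bound uses approximations of $|x|^2$ with about $\sqrt n$ affine pieces, and leaves open what happens at $|x|^2$ itself. Kur, Putterman & Rakhlin (2023) showed in great generality that such suboptimality comes from bias. To our knowledge, it was not known in any dimension $d\ge5$ whether the LSE attains the minimax rate at a smooth strongly convex function.

We answer this question by taking the minimum norm point view that Cai et al. (2021) used in constrained reinforcement learning, with a mixing step that resembles theirs. They pose their problem as distance minimization over a convex set of measurement vectors, and query that set through a linear optimization oracle. They then mix the answers. Because measurements are linear, the mixture can meet a constraint that no single answer meets.

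Here the oracle returns a convex function that correlates well with the noise. We query it on all translates of the sample and mix the answers. The mixture keeps almost all of the correlation, and it can be moved very close to the true function. The new ingredient is that the mixing weights vary in space. This would normally destroy convexity, and we show that the curvature of the true function can pay for it.

Table 1 summarizes the resulting rates. In low dimensions, one conditional gradient step with a spatially varying step size also yields the pointwise rate of the LSE. We know of earlier results of this kind only for $d=1$ (Mammen, 1991; Groeneboom et al., 2001).

## 2 Background

Let $\Omega=[0,1]^d$. We observe $Y_i=f_0(X_i)+\xi_i$ for $i\le n$, where the $X_i$ are uniform on $\Omega$, the $\xi_i$ are standard normal, and all are independent. We assume throughout that
$$f_0\in C^4(\Omega),\qquad \mu I\preceq\nabla^2f_0\preceq LI\ \text{ with }\mu>0,\qquad \|f_0\|_\infty<B .$$
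Let $\mathcal C$ be the set of convex functions $\Omega\to[-B,B]$. The LSE $\hat f$ is any measurable minimizer of $\sum_i(Y_i-f(X_i))^2$ over $\mathcal C$. Its risk is $\mathcal R_n=\mathbb E\|\hat f-f_0\|^2$, where $\|\cdot\|$ is the $L^2(\Omega)$ norm.

We write $\mathcal U=\mathcal C-f_0$, $\hat u=\hat f-f_0$, and
$$P_nu=\frac1n\sum_iu(X_i),\qquad Z(u)=\frac1n\sum_i\xi_iu(X_i),\qquad \lambda=n^{-2/d},\qquad\varepsilon=n^{-2/(d+4)} .$$
The minimax rate is $\varepsilon^2$, and $\varepsilon^{-d/2}=n\varepsilon^2$. Positive constants $c,C$ depend only on $d,f_0,B$. We always take $n$ large.

**Example 1.** Split $\Omega$ into about $n$ equal cubes. Put a smooth bump of height $c\lambda$ on each, with its sign matched to the noise there. The sum $u$ lies in $\mathcal U$, and $\mathbb EZ(u)\ge c\lambda$ although $\|u\|^2\le C\lambda^2$. So a large correlation with the noise does not by itself force a large error. What matters is how much *additional* correlation can be gained by moving away from $f_0$.

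## 3 A Reduction to Linear Optimization

### 3.1 Least Squares as a Minimum Norm Point

Give $f$ the measurement vector $(f(X_i))_{i\le n}$. The LSE minimizes the distance of this vector to $Y$, so it solves a minimum norm point problem (Wolfe, 1976). Expanding the square shows that
$$\hat u\ \text{ maximizes }\ G(u):=2Z(u)-P_nu^2\ \text{ over }\mathcal U. \tag{1}$$
The associated linear optimization oracle maximizes $Z$ over a given subset of $\mathcal U$. The description of least squares through such localized maxima is due to Chatterjee (2014).

### 3.2 The Vanilla Bound and a Better Competitor

The usual analysis compares $\hat u$ with $0$. It bounds $\mathcal R_n$ through $\mathbb E\sup_{\mathcal U}Z$, which by Example 1 cannot give a rate better than $\lambda$.

We compare $\hat u$ instead with the oracle's answer on a small neighborhood of $0$. Put
$$M=\mathbb E\sup\{Z(g):g\in\mathcal U,\ \|g\|_\infty\le\varepsilon\}.$$
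By (1) and the norm comparison (A4) in Appendix A,
$$\mathcal R_n\le8\big(\mathbb EZ(\hat u)-M\big)+C\varepsilon^2. \tag{2}$$
Both terms in the difference have order $\lambda$ when $d\ge5$. We show that they nearly cancel, without computing either one.

## 4 A Mixing Approach

### 4.1 Mixed Functions

Let $d\ge5$. Fix $\gamma>0$ and choose $\ell\in[\gamma\lambda^{1/4},2\gamma\lambda^{1/4}]$ with $1/\ell$ an integer. The constants $c,C$ **do not depend on $\gamma$**, although the threshold for large $n$ does. Let $\mathcal Q$ be the grid of cubes of side $\ell$, let $\Omega_t=[t,1-t]^d$, and let
$$\mathcal V=\{v\in\mathcal U:\|v\|_\infty\le A\ell^2\},$$
where $A$ is the constant in the next statement.

**Proposition 4.1 (Truncation).** There is a constant $A$ such that every $u\in\mathcal U$ agrees with some $u'\in\mathcal V$ outside a union $E\supseteq\Omega\setminus\Omega_\ell$ of cubes of $\mathcal Q$, with $|E|\le2d\ell+\|u\|^2/\ell^4$.

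For $u_0\in\mathcal V$, let
$$\mathcal N(u_0)=\{v\in\mathcal V:|v-u_0|\le\varepsilon\text{ on }\Omega_{\ell/2}\}.$$
We build a mixed function in three steps.

1. For each shift $z$, call the oracle over $\mathcal N(u_0)$ on the sample $(X_i+z\bmod1,\ \xi_i)_{i\le n}$. Denote the answer by $v^z$.
2. Shift back and mix: $W(x)=\int K(x,x+z)\,(v^z-u_0)(x+z)\,dz$.
3. Return $g=aW$.

The kernel $K$ is symmetric and narrows near the boundary. The factor $a(x)\in(0,1]$ restores convexity. Both are specified in Appendix B.2. The construction uses the noise and serves only in the analysis.

**Proposition 4.2 (Mixing).** For every $u_0\in\mathcal V$, the function $g$ lies in $\mathcal U$, vanishes outside $\Omega_\ell$, and satisfies $\|g\|_\infty\le\varepsilon$. Moreover,
$$\mathbb EZ(g)\ge\mathbb E\sup_{\mathcal N(u_0)}Z-C\lambda\ell .$$

### 4.2 Theoretical Analysis

Covering $\mathcal V$ by the sets $\mathcal N(u_0)$ bounds what any function can gain over $M$.

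**Theorem 4.3 (Value of the Oracle).** Let $d\ge5$. For each $\gamma>0$ and all large $n$,
$$\mathbb E\sup_{u\in\mathcal U}\big[Z(u)-C\gamma^{-4}\|u\|^2\big]\le M+C\gamma\lambda^{5/4}+C(1+\gamma^4)\varepsilon^2 .$$

Taking $\gamma$ large gives the upper bound.

**Theorem 4.4 (Upper Bound).** For $d\ge5$, $\ \mathcal R_n\le C\big(n^{-4/(d+4)}+n^{-5/(2d)}\big)$.

For the lower bound, we steepen the function in a thin layer along one face of the cube. This makes room for taller bumps than those of Example 1. Theorem 4.3 with $\gamma$ small shows that no function close to $f_0$ can match the resulting gain.

**Theorem 4.5 (Lower Bound).** For $d\ge7$, $\ \mathcal R_n\ge c\,n^{-5/(2d)}$.

The inequality $5/(2d)<4/(d+4)$ holds exactly when $d>20/3$, which locates the transition.

**Corollary 4.6.** At every $f_0$ as in Section 2, the LSE attains the minimax rate for $d=5,6$. For $d\ge7$ its risk is $\Theta(n^{-5/(2d)})$, which exceeds the minimax rate by a power of $n$.

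Spatially varying weights also localize the optimality condition (1).

**Theorem 4.7 (Pointwise Rate).** Let $d\le3$ and let $x_0$ be an interior point of $\Omega$. Then
$$|\hat f(x_0)-f_0(x_0)|=O_P(n^{-2/(d+4)}),\qquad\sup_{p\in\partial\hat f(x_0)}|p-\nabla f_0(x_0)|=O_P(n^{-1/(d+4)}).$$

These are the optimal pointwise rates for twice differentiable functions (Stone, 1980). All proofs are in Appendix B.

## 5 Conclusions

Mixing oracle answers separates two effects that the entropy bound conflates. Fitting the noise at the finest scale produces almost no error, while bending the function near the boundary produces an error of order $n^{-5/(2d)}$. The second effect overtakes the minimax rate in dimension seven. Our results concern the bounded LSE under the uniform design on a cube. For $d=5,6$ we do not determine whether the risk is even smaller than the minimax rate.

# Appendix

Section A collects estimates for convex functions, and Section B proves the results of Section 4. The named probability inequalities can be found in Boucheron et al. (2013).

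## A More on Convex Functions

### A.1 Standard Facts

For a box $J$, let $tJ$ be its concentric dilate by the factor $t$.

**(A1)** If $h$ is convex on $2J$, then $\sup_J|h|\le C\,\mathrm{avg}_{2J}|h|$. After $J$ is rescaled to the unit cube, the subgradients of $h$ on $J$ obey the same bound.

We apply this to $u\in\mathcal U$ on a cube with center $x_J$ by writing $u=(u+q)-q$ with $q=\frac L2|x-x_J|^2$. Both $u+q$ and $q$ are convex.

**(A2)** The convex functions on the unit cube that are bounded by $1$ and $1$-Lipschitz have a $t$-net in the supremum norm of logarithmic size at most $Ct^{-d/2}$ (Bronshtein, 1976). By Dudley's entropy bound, for any $m$ points $x_i$ and weights $|b_i|\le1$, this class satisfies
$$\mathbb E\sup_h\Big|\sum_{i\le m}\xi_ib_ih(x_i)\Big|\le\begin{cases}Cm^{1-2/d},&d\ge5,\\ Cm^{1/2},&d\le3.\end{cases}$$

Split $(0,1)$ into the intervals $[2^{-k-1},2^{-k}]$, $k\ge1$, and their reflections about $1/2$. Products of these intervals split any cube $Q$, after rescaling, into *dyadic boxes* $J$ with $2J\subset Q$. Their relative volumes $V_J=|J|/|Q|$ satisfy $\sum_JV_J^\alpha<\infty$ for every $\alpha>0$. Such decompositions are familiar from entropy calculations (Gao & Wellner, 2017).

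**(A3)** For $d\ge5$, $Q\in\mathcal Q$ and a deterministic function $b$,
$$\mathbb E\sup\{|Z(bh1_Q)|:h\text{ convex on }Q,\ \|h1_Q\|\le1\}\le C\lambda\ell^{-2}|Q|^{1/2}\sup_Q|b| .$$

To see this, take $|b|\le1$. By (A1), $|h|\le C|J|^{-1/2}$ on a dyadic box $J$. By (A2) and Jensen's inequality, $J$ contributes at most
$$Cn^{-1}|J|^{-1/2}(n|J|)^{1-2/d}=C\lambda\ell^{-2}|Q|^{1/2}V_J^{1/2-2/d},$$
and these terms are summable. Applying (A3) to $v+q$ and $q$ on each cube gives
$$\mathbb E\sup_{v\in\mathcal V}|Z(bv)|\le C\lambda\sum_{Q\in\mathcal Q}|Q|\sup_Q|b|. \tag{3}$$

**(A4)** In every dimension, $\mathbb E\sup_{u\in\mathcal U}\big(\tfrac14\|u\|^2-P_nu^2\big)\le C\varepsilon^2$.

To see this, approximate $\mathcal C$ uniformly on each dyadic box $J$ of $\Omega$ to precision $\varepsilon V_J^{-1/4}$. By (A1) and (A2), this covers $\mathcal U$ by $e^{Cn\varepsilon^2}$ brackets of $L^2$ width $C\varepsilon$. For each bracket, let $h(x)$ be the distance from $0$ to its interval at $x$. Every $u$ in the bracket satisfies $h\le|u|\le2B$ and $\|u\|^2\le2\|h\|^2+C\varepsilon^2$. Bernstein's inequality gives $P_nh^2\ge\frac12\|h\|^2-Ct/n$ with probability at least $1-e^{-t}$. A union bound finishes the proof.

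### A.2 Noise on Unions of Cubes

**Lemma A.1.** Let $d\ge5$. There is a random variable $\Theta_1\ge0$ with $\mathbb E\Theta_1^2\le\varepsilon^2$ such that, for all $u\in\mathcal U$ and all unions $E$ of cubes of $\mathcal Q$,
$$|Z(u1_E)|\le C\big(\lambda\ell^{-2}|E|^{1/2}+\Theta_1\big)\big(\|u1_E\|+\ell^2|E|^{1/2}\big)+\Theta_1^2 .$$

*Proof.* For $x\in Q$ with rescaled coordinates $y\in[0,1]^d$, put $\pi(x)=\prod_j\min(y_j,1-y_j)$. Let $D=\{\pi\ge n^{-2}\}$. Since $\int_\Omega\pi^{-1/2}\le C$, we have $|\Omega\setminus D|\le C/n$.

Let $\zeta_Q$ be the supremum in (A3) with $b=1_D$. The functions in that supremum are bounded by $C(\pi|Q|)^{-1/2}1_{Q\cap D}$, whose squared norm is at most $C\log^dn$. The Efron–Stein inequality therefore gives $\operatorname{Var}\zeta_Q\le Cn^{-1}\log^dn$. Define
$$\Theta_1^2=\sum_Q(\zeta_Q-\mathbb E\zeta_Q)^2+\frac{2B}n\sum_i|\xi_i|1\{X_i\notin D\}.$$
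There are at most $\gamma^{-d}\sqrt n$ cubes, and $\varepsilon^2\ge n^{-4/9}$. Hence $\mathbb E\Theta_1^2\le\varepsilon^2$ for large $n$.

Writing $u=(u+q)-q$ on each cube, we obtain
$$|Z(u1_E)|\le\sum_{Q\subset E}\zeta_Q\big(\|u1_Q\|+C\ell^2|Q|^{1/2}\big)+\Theta_1^2 .$$
Now apply Cauchy–Schwarz, and bound $\mathbb E\zeta_Q$ by (A3). ∎

## B Proofs of the Main Results

### B.1 Proof of Proposition 4.1

Let $f=f_0+u$. Call $Q\in\mathcal Q$ *good* if $3Q\subset\Omega$ and $\mathrm{avg}_{3Q}\,u^2\le\ell^4$. Let $E$ be the union of the other cubes. Almost every point lies in at most $3^d$ of the cubes $3Q$, so $|E|\le2d\ell+\|u\|^2/\ell^4$.

Let $x$ lie in a good cube and let $p\in\partial f(x)$. By (A1), $|u(x)|\le C\ell^2$ and $|p-\nabla f_0(x)|\le C\ell$. The supporting function $l(x')=f(x)+p\cdot(x'-x)$ therefore satisfies, on all of $\Omega$,
$$l(x')-f_0(x')\le C\ell^2+C\ell|x'-x|-\tfrac\mu2|x'-x|^2\le A\ell^2$$
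for a large constant $A$.

Let $f'$ be the supremum of $f_0-A\ell^2$ and all these supporting functions. It is convex, lies within $A\ell^2$ of $f_0$, and equals $f$ on the good cubes. For large $n$ it is bounded by $B$. Take $u'=f'-f_0$. ∎

### B.2 Proof of Proposition 4.2

Put $R=\sqrt\ell$. For $d\ge5$ we have $1/(d+4)>11/(20d)$, so for large $n$
$$\sqrt\varepsilon\le\ell^{11/10}. \tag{4}$$
We let the oracle return a function $v\in\mathcal N(u_0)$ with $Z(v)\ge\sup_{\mathcal N(u_0)}Z-\lambda\ell$. It can be chosen measurably from a countable family that is dense for locally uniform convergence in the interior of $\Omega$.

**Step 1: the kernel.** Fix a smooth nondecreasing function $\beta$ that equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$. Fix a smooth even probability density $\phi$ supported in $[-1,1]$. Write
$$\bar t=\min(t,1-t),\qquad\beta_s(t)=\beta(\bar t/s),\qquad\phi_R(t)=\phi(t/R)/R .$$
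The kernel $\beta_R(t)\beta_R(t')\phi_R(t-t')$ has a row integral $\rho(t)\le\beta_R(t)$, which equals $1$ for $\bar t\ge3R$. Let $m$ be the largest integer with $2^{m+1}\ell\le R$. Then
$$\beta_\ell-\rho=\sum_{0\le j<m}(\beta_{2^j\ell}-\beta_{2^{j+1}\ell})+(\beta_{2^m\ell}-\rho).$$
Each bracket is a sum of two nonnegative bumps $\chi$, one near each endpoint. Give them the scale $\sigma=2^j\ell$, or $\sigma=R$ for the last bracket. A bump of scale $\sigma$ is supported where $\sigma/4\le\bar t\le4\sigma$, has $\int\chi\ge c\sigma$, and has $|\chi^{(i)}|\le C\sigma^{-i}$ for $i\le2$. Define
$$k(t,t')=\beta_R(t)\beta_R(t')\phi_R(t-t')+\sum_\chi\frac{\chi(t)\chi(t')}{\int\chi},\qquad K(x,x')=\prod_{j=1}^dk(x_j,x_j').$$
The kernel $K$ is smooth, symmetric, nonnegative and supported in $\Omega_\ell\times\Omega_\ell$. Its row integral $\kappa(x)=\prod_j\beta_\ell(x_j)$ is at most $1$ and equals $1$ on $\Omega_{2\ell}$.

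For $x\in\Omega_\ell$, put
$$y=\operatorname{dist}(x,\partial\Omega),\qquad s_j=\min(\bar x_j,R),\qquad s=\min(y,R),\qquad p_z(x)=K(x,x+z).$$
The following properties are immediate from the definition.

- The weight $p_z(x)$ and its derivatives vanish unless $|z_j|\le Cs_j$ for all $j$.
- Derivatives of $K$ of order $i\le2$ are bounded by $Cs^{-i}/\prod_js_j$.
- If $y>3R$, then $p_z(x)=\prod_j\phi_R(z_j)$, which is even in $z$ and independent of $x$.
- If $K(x,x')>0$, then the distances of $x$ and $x'$ to any face of $\Omega$ are comparable.

**Step 2: gradients.** Let $w_z(x)=(v^z-u_0)(x+z)$, so that $W=\int p_zw_z\,dz$. Clearly $|W|\le\varepsilon$, and $W=0$ outside $\Omega_\ell$.

Let $F_0=f_0+u_0$ and $h=\sqrt\varepsilon\le\ell/2$. Define
$$\Delta_j(x')=F_0(x'+he_j)+F_0(x'-he_j)-2F_0(x')\ge0 .$$
The convex functions $f_0+v^z$ and $F_0$ differ by at most $\varepsilon$ on $\Omega_{\ell/2}$. Comparing their derivatives with difference quotients of step $h$ gives
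$$|\partial_j(v^z-u_0)|\le(2\varepsilon+\Delta_j)/h\quad\text{a.e. on }\Omega_\ell .$$
The right side does not depend on $z$.

By (A1), every member of $\mathcal V$ is $C\ell$-Lipschitz on $\Omega_{\ell/2}$. Consider a segment in $\Omega_\ell$ of length $Cs_j$ in direction $e_j$. The integral of $\Delta_j$ over it is at most $h^2$ times the increase of $\partial_jF_0$ over the segment extended by $h$. This is at most $Ch^2(s_j+\ell)\le Ch^2s_j$. Therefore, for almost every $x\in\Omega_\ell$,
$$\frac1{\prod_js_j}\int|\nabla w_z(x)|\,dz\le C\sqrt\varepsilon, \tag{5}$$
where the integral is over $|z_j|\le Cs_j$ with $x+z\in\Omega_\ell$. In particular, $|\nabla W|\le C(\sqrt\varepsilon+\varepsilon/s)\le C\sqrt\varepsilon$.

**Step 3: the Hessian.** Hessians are understood as distributions. Convexity of $f_0+v^z$ gives $\nabla^2w_z\succeq-\nabla^2F_0(\cdot+z)$. By the product rule, Fubini's theorem and (5),
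$$\nabla^2W(x)\succeq-\int K(x,x')\,\nabla^2F_0(dx')-C\frac{\sqrt\varepsilon}s1_{y\le3R}\,I .$$
Split the integral according to $F_0=f_0+u_0$.

- The part from $u_0$ has norm at most $C\ell^2/s^2$, by two integrations by parts.
- The part from $f_0$ is $\kappa(x)\nabla^2f_0(x)+O(R)$. When $y>3R$, the error improves to $O(R^2)=O(\ell)$, because $p_z$ is even and $f_0\in C^4$.

Let $y_F$ be the distance from $x$ to the face $F$ of $\Omega$, and put
$$\delta(x)=\ell+\sum_F\Big[(1+y_F/\ell)^{-6/5}+R\,(1+y_F/R)^{-2}\Big].$$
We have $\ell^2/s^2\le\ell+(\ell/y)^2$. For $y\le3R$, (4) gives $\sqrt\varepsilon/s\le C(\ell/y)^{6/5}$. So every error term is at most $C\delta$, and
$$\nabla^2W\succeq-\nabla^2f_0-C_1\delta I\quad\text{in the interior of }\Omega. \tag{6}$$
Direct computation gives $\int\delta\le C\ell$, $|\nabla\delta|\le C\delta/\ell$ and $|\nabla^2\delta|\le C\delta/\ell^2$.

**Step 4: convexity.** Let $\Lambda=2C_1/\mu$ and $a=1/(1+\Lambda\delta)$. Then
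$$1-a=\Lambda\delta a,\qquad|\nabla a|\le C\Lambda\delta a/\ell,\qquad|\nabla^2a|\le C\Lambda\delta a/\ell^2 .$$
For $g=aW$, (6) and Step 2 give
$$\nabla^2(f_0+g)\succeq a\delta\Big(\Lambda\mu-C_1-C\Lambda\frac{\sqrt\varepsilon}\ell\Big)I\succeq0$$
for large $n$, by (4). Since $|g|\le\varepsilon$, it follows that $g\in\mathcal U$.

**Step 5: correlation.** Fix $z$ and let $X_i'=X_i+z\bmod1$. Put $b_z(x')=a(x'-z)K(x'-z,x')$, interpreted as $0$ when $x'-z\notin\Omega$. Then
$$a(X_i)\,p_z(X_i)\,w_z(X_i)=b_z(X_i')\,(v^z-u_0)(X_i'),$$
since both sides vanish if a coordinate wraps around.

The shifted sample has the same law as the original one, and $u_0$ is deterministic. Hence $\mathbb EZ(ap_zw_z)=\mathbb EZ(b_zv)$. Integrating over $z$ gives
$$\mathbb EZ(g)=\mathbb EZ(\omega v),\qquad\omega(x')=\int a(x)K(x,x')\,dx .$$
By the symmetry of $K$ and the last property in Step 1,
$$0\le1-\omega(x')\le1-\kappa(x')+\Lambda\int\delta(x)K(x,x')\,dx\le C\delta(x').$$
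On each cube of $\mathcal Q$, $\delta$ varies by at most a constant factor. So (3) gives $\mathbb EZ((1-\omega)v)\le C\lambda\int\delta\le C\lambda\ell$, which proves the proposition. ∎

### B.3 Proof of Theorem 4.3

The functions $f_0+v$ with $v\in\mathcal V$ are $C$-Lipschitz on $\Omega_{\ell/2}$. By (A2), there are $u_1,\dots,u_N\in\mathcal V$ with $\mathcal V=\bigcup_k\mathcal N(u_k)$ and $\log N\le Cn\varepsilon^2$. Put
$$S_k=\sup_{v\in\mathcal N(u_k)}Z\big((v-u_k)1_{\Omega_\ell}\big).$$
By (3) with $b=1_{\Omega\setminus\Omega_\ell}$, followed by Proposition 4.2,
$$\mathbb ES_k\le\mathbb E\sup_{\mathcal N(u_k)}Z+C\lambda\ell\le M+C\lambda\ell .$$

Given the design, $S_k$ is an $(\varepsilon/\sqrt n)$-Lipschitz function of $\xi$. Its conditional mean changes by at most $2\varepsilon/n$ when one $X_i$ changes. By Gaussian concentration and the bounded differences inequality, $S_k-\mathbb ES_k$ is sub-Gaussian with scale $C\varepsilon/\sqrt n$. Thus
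$$\Theta_2^2:=\max_k(S_k-\mathbb ES_k)_+\quad\text{satisfies}\quad\mathbb E\Theta_2^2\le C\varepsilon^2 .$$

Let $\Theta_3$ be the least $\theta\ge0$ such that $|Z(u_k1_{\Omega_\ell})|\le\theta\|u_k1_{\Omega_\ell}\|+\theta^2$ for all $k$. Bernstein's inequality gives $\mathbb P(\Theta_3>C\sqrt{t/n})\le2Ne^{-t}$. Hence $\Theta=\varepsilon+\Theta_1+\Theta_2+\Theta_3$ satisfies $\mathbb E\Theta^2\le C\varepsilon^2$.

Now take any $u\in\mathcal U$. Let $u'$ and $E$ be as in Proposition 4.1, and put $r=\|u\|+\ell^{5/2}$. Then $\ell^2|E|^{1/2}\le Cr$ and $\|u'\|\le Cr$. By Lemma A.1,
$$Z(u)-Z(u'1_{\Omega_\ell})=Z(u1_E)-Z(u'1_{E\cap\Omega_\ell})\le C\lambda\ell^{-4}r^2+C\Theta r+2\Theta^2 .$$
Choose $k$ with $u'\in\mathcal N(u_k)$. Since $\|u_k1_{\Omega_\ell}\|\le Cr+\varepsilon$,
$$Z(u'1_{\Omega_\ell})\le S_k+Z(u_k1_{\Omega_\ell})\le M+C\lambda\ell+C\Theta r+C\Theta^2 .$$
Finally, use $\lambda\ell^{-4}\le\gamma^{-4}$, $\ \Theta r\le\gamma^{-4}r^2+\gamma^4\Theta^2$, and $\lambda\ell+\gamma^{-4}\ell^5\le C\gamma\lambda^{5/4}$. Simultaneously for all $u\in\mathcal U$,
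$$Z(u)\le M+C\gamma\lambda^{5/4}+C\gamma^{-4}\|u\|^2+C(1+\gamma^4)\Theta^2 .$$
Taking expectations finishes the proof. ∎

### B.4 Proof of Theorem 4.4

By (2) and Theorem 4.3,
$$\mathcal R_n\le C\gamma^{-4}\mathcal R_n+C\gamma\lambda^{5/4}+C(1+\gamma^4)\varepsilon^2 .$$
Fix $\gamma$ so that $C\gamma^{-4}\le\frac12$, and recall that $\lambda^{5/4}=n^{-5/(2d)}$. ∎

### B.5 Proof of Theorem 4.5

Since $d\ge7$, we have $\varepsilon^2=o(\lambda^{5/4})$. Let $T\ge1$ and $\tau>0$ be constants to be chosen.

Apply Proposition 4.2 with $u_0=0$ and $\gamma=\tau$, and call the corresponding length $t$. The set $\mathcal N(0)$ contains every member of $\mathcal U$ bounded by $\varepsilon$. We therefore obtain $g\in\mathcal U$ with
$$|g|\le\varepsilon,\qquad g=0\text{ on the slab }\{x_1<t\},\qquad\mathbb EZ(g)\ge M-C_2\lambda t .$$

**A competitor.** Let $\psi(x)=\frac T2(t-x_1)_+^2$ and $b=(\sqrt T/n)^{1/d}$, so that $b^2=T^{1/d}\lambda$. Since $b=o(t)$, the slab contains at least $nt/2$ disjoint boxes $J$ with sides $(b/\sqrt T,b,\dots,b)$. Each has volume $1/n$.

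Transport a fixed nonzero smooth bump, compactly supported in the open unit cube, to a bump $\varphi_J$ on each box. Put
$$H=c_0b^2\sum_J\operatorname{sign}(Z(\varphi_J))\,\varphi_J,\qquad u^*=g+\psi+H .$$
Let $D_T=\operatorname{diag}(T,1,\dots,1)$. On the slab,
$$\nabla^2(f_0+\psi)\succeq\min(1,\mu)D_T,\qquad\nabla^2H\succeq-Cc_0D_T .$$
So $f_0+u^*$ is convex on the slab for a small $c_0$ independent of $T$. Off the support of $H$ it equals the convex function $(f_0+g)+\psi$. It is therefore locally convex on $\Omega$, and hence convex. Since $\|u^*\|_\infty\to0$, we have $u^*\in\mathcal U$.

**Its objective value.** Each box contains exactly one design point with probability at least $1/e$, so $\mathbb E|Z(\varphi_J)|\ge c/n$. It follows that
$$\mathbb EZ(H)\ge c_3T^{1/d}\lambda t,\qquad\mathbb EZ(\psi)=0,\qquad\mathbb EP_n(u^*)^2\le3(\varepsilon^2+T^2t^5+Cb^4),$$
where $c_3$ does not depend on $T$ or $\tau$.

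Choose $T$ so that $c_3T^{1/d}\ge C_2+1$. Then choose $\tau$ so that $3T^2(2\tau)^4\le1$, which ensures $3T^2t^5\le\lambda t$. By (1),
$$2\,\mathbb EZ(\hat u)\ge\mathbb EG(\hat u)\ge\mathbb EG(u^*)\ge2M+\tau\lambda^{5/4}-o(\lambda^{5/4}).$$

**Conclusion.** For every fixed $\gamma$, Theorem 4.3 gives
$$2\,\mathbb EZ(\hat u)\le2M+C\gamma\lambda^{5/4}+C\gamma^{-4}\mathcal R_n+o(\lambda^{5/4}).$$
Choose $\gamma$ so that $C\gamma\le\tau/2$. Comparing the two bounds yields $\mathcal R_n\ge c\lambda^{5/4}$. ∎

### B.6 Proof of Theorem 4.7

In this proof, constants may also depend on $x_0$. Write $B_r$ for the closed ball of radius $r$ about $x_0$, and fix $r_0$ so that $B_{4r_0}$ lies in the interior of $\Omega$.

The class $\mathcal U$ has finite bracketing numbers, so $\sup_{\mathcal U}|Z|\to0$ in probability. By (1) and (A4), $\|\hat u\|\to0$ in probability. By (A1), applied on small cubes,
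$$\sup_{B_{4r_0}}|\hat u|\to0\quad\text{in probability.} \tag{7}$$

For $s\le r_0$ and a small constant $\eta$, put
$$\rho_s(x)=(s^2+|x-x_0|^2)^{1/2},\qquad\mathcal U_s=\{u\in\mathcal U:|u|\le\eta\rho_s^2\text{ on }B_{4r_0}\}.$$
The function $u+\frac L2|x|^2$ is convex. Taking difference quotients of step $\sqrt\eta\,\rho_s$ shows that, for $u\in\mathcal U_s$,
$$|p-\nabla f_0(x)|\le C\sqrt\eta\,\rho_s(x)\qquad\text{for }x\in B_{2r_0},\ p\in\partial(f_0+u)(x), \tag{8}$$
with $C$ independent of $\eta$.

**A localized step.** Fix a smooth function $\theta$ that equals $|x-x_0|^2$ on $B_{r_0}$, is at least $r_0^2$ outside $B_{r_0}$, and is constant outside $B_{2r_0}$. Let $\chi_s=(1+\theta/s^2)^{-4}$. Then
$$|\nabla\chi_s|\le C\chi_s/\rho_s,\qquad|\nabla^2\chi_s|\le C\chi_s/\rho_s^2,$$
and both derivatives vanish outside $B_{2r_0}$. For $u\in\mathcal U_s$ and $t\in[0,1]$, (8) gives
$$\nabla^2\big(f_0+(1-t\chi_s)u\big)\succeq t\chi_s(\mu-C\sqrt\eta)I\succeq0,$$
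once $\eta$ is fixed small enough. This function is a pointwise convex combination of $f_0$ and $f_0+u$, so it belongs to $\mathcal C$. Differentiating (1) at $t=0$ gives
$$P_n(\chi_s\hat u^2)\le Z(\chi_s\hat u)\qquad\text{whenever }\hat u\in\mathcal U_s. \tag{9}$$

**The critical scale.** Let $s_*$ be the least $s\ge0$ such that $|\hat u|\le\eta\rho_s^2$ on $B_{4r_0}$. If $s_*>0$, equality holds at some point $x_*$. Let $s$ be the power of two with $\rho_{s_*}(x_*)\le s<2\rho_{s_*}(x_*)$. By (7), $s\to0$ in probability, so we may assume $s\le r_0/2$. Then
$$s\ge s_*,\qquad\hat u\in\mathcal U_s,\qquad|x_*-x_0|\le s,\qquad|\hat u(x_*)|\ge\eta s^2/4 .$$
Apply (A1) on a cube of side $cs$ about $x_*$, with $c$ small. The average of $|\hat u|$ over that cube is at least $c's^2$, so $\int\chi_s\hat u^2\ge c''s^{d+4}$. By (9),
$$\Xi_s:=\sup_{u\in\mathcal U_s}\Big[Z(\chi_su)+\int\chi_su^2-P_n(\chi_su^2)\Big]\ge c''s^{d+4}. \tag{10}$$

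**Excluding large scales.** Now fix a deterministic $s$. Split $B_{r_0}$ into $B_s$ and dyadic annuli. On the piece with outer radius $r$, we have $\chi_s\le C(s/r)^8$. Every $u\in\mathcal U_s$ satisfies $|u|\le Cr^2$ on the double of the cube circumscribing that piece.

By (A1) and (A2), the piece contributes at most $C(s/r)^8r^2(r^d/n)^{1/2}$ to $\mathbb E\sup Z(\chi_su)$. Symmetrization and contraction give the same bound for the other two terms of $\Xi_s$ together, since $|u|\le2B$. The complement of $B_{r_0}$ contributes at most $Cs^8$. Hence
$$\mathbb E\,\Xi_s\le C\big(s^{2+d/2}n^{-1/2}+s^8\big).$$

Since $\Xi_s\ge0$, Markov's inequality bounds the probability of (10) by $C(n^{-1/2}s^{-(d+4)/2}+s^{4-d})$. Summing over the powers of two in $[Tn^{-1/(d+4)},s_1]$ gives at most $C(T^{-(d+4)/2}+s_1)$, because $d\le3$. The random scale $s$ exceeds any fixed $s_1$ with probability tending to zero. Letting $n\to\infty$, then $s_1\to0$ and $T\to\infty$, we obtain $s_*=O_P(n^{-1/(d+4)})$.

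The first claim now follows from $|\hat u(x_0)|\le\eta s_*^2$, and the second from (8). ∎
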